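\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title[A sharp drift condition for spiking networks]{A sharp drift condition for uniqueness in infinite spiking networks with summable intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider infinite Galves--L\"ocherbach networks with a dissipative drift, whose intensities are summable but whose weights need not be. Let $a_i$ be the drift coefficient of neuron $i$, and let $\kappa_i$ be the Lipschitz constant of its intensity times its largest incoming weight in absolute value. Assume $\sum_i\kappa_i(1+1/a_i)<\infty$ and set
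\[\beta=\liminf_{T\to\infty}\frac1{\log T}\sum_i\kappa_i\frac{1-e^{-a_iT}}{a_i^2}.\]
We prove that the total firing rates $\lambda,\lambda'$ of two distinct ergodic invariant measures satisfy $\beta(\lambda+\lambda')\geq1$, and that the constant $1$ is optimal. Thus $\beta=0$ gives uniqueness without any domination of the weights by the drift. For linear networks with equal excitatory weights, under two regularity bounds, $\beta=0$ is also necessary for uniqueness at all coupling strengths. For Papageorgiou's network with alternating weights, intensities $i^{-\alpha}x$ and drift $i^{-\gamma}x$, where $1<\alpha\leq3$ and $0\leq\gamma<\alpha-1$, uniqueness holds at all coupling strengths if and only if $\gamma<(\alpha-1)/2$. At equality there is a discontinuous phase transition.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the amount of drift that an infinite network of spiking neurons needs in order to have a single equilibrium. We work with the continuous time version of the model of Galves and L\"ocherbach \cite{G-L}. Neuron $i$ carries a potential $x^i\geq0$ and fires with intensity $\phi_i(x^i)$. Firing empties its own potential and changes that of each other neuron $j$ by a weight $W_{ij}$ of either sign. In the meantime a drift $-a_ig(x^i)$ pulls the potential towards zero.

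The infinite model was constructed in \cite{G-L} under the Property of Uniform Summability (PUS), $\sup_i\sum_j|W_{ji}|<\infty$; see \cite{H-L} for a construction in continuous time. Papageorgiou \cite{P} proposed to go beyond the PUS. One of the settings of that paper, its Condition (L), places the summability on the intensities. A neuron may then interact with all others through weights that do not decay, as in Example 5 of \cite{P}:
\begin{equation}\label{alt}
W^{\rm alt}_{ij}=\begin{cases}-2&|i-j|=1,\\ -1&|i-j|=3,5,\dots,\\ \phantom{-}1&|i-j|=2,4,\dots.\end{cases}
\end{equation}
For the uniqueness of the invariant measure, Theorem 2.4 of \cite{P} uses a Wasserstein contraction modelled on \cite{D-L-O}; the method is carried over to reinforced synapses in \cite{P2}. Among the hypotheses of that theorem is
\begin{equation}\label{W1}
\inf_{i}\Big(a_i-\sum_{j>i}|W_{ij}|\Big)>0 .
\end{equation}
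This brings summability of the weights back, and no drift satisfies it for (\ref{alt}).

Our purpose is to find how far (\ref{W1}) can be weakened when the intensities are summable, in the sense of Condition (S) below. The drift then need not dominate the weights, and $a_i$ may even tend to zero. What matters is the length of the memory that the network keeps in its slow neurons, which is measured by the number $\beta$ of the abstract. Theorem \ref{uniq} shows that two distinct ergodic invariant measures, with total firing rates $\lambda(\mu)$ and $\lambda(\nu)$, obey
\begin{equation}\label{main}
\beta\,\big(\lambda(\mu)+\lambda(\nu)\big)\geq1 .
\end{equation}
In particular $\beta=0$ implies uniqueness at every coupling strength. Unlike a contraction, this gives no speed of convergence.

The main part of the paper shows that this criterion is sharp. For linear networks with equal excitatory weights that satisfy a regularity Condition (R), any $\beta>0$ leads to a second invariant measure at strong coupling (Theorem \ref{nonuniq}). The constant $1$ in (\ref{main}) cannot be increased (Theorem \ref{const}). For the weights (\ref{alt}), with linear intensities of slope $i^{-\alpha}$, $1<\alpha\leq3$, and linear drift, the critical order of $a_i$ is $i^{-(\alpha-1)/2}$ (Corollary \ref{power}). All our examples of non-uniqueness have $\phi_i(0)=0$, as do the examples of intensities in \cite{P}. We do not know whether the criterion is sharp for strictly positive intensities, or whether (R) can be dropped.

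Finite excitatory networks with a leak and no spontaneous activity eventually fall silent, whatever the weights (see \cite{D-O}, \cite{R-T}). A phase transition for an infinite network on $\mathbb Z$ was proved in \cite{F-G-G-L}, where the active phase has infinitely many spikes per unit of time. In our examples the whole network fires at a finite rate, and the transition comes from long memory in time. Its closest relatives are therefore one-dimensional models with long range dependence. Br\'emaud and Massouli\'e \cite{B-M} proved uniqueness, with no smallness assumption, for Hawkes processes with a bounded Lipschitz intensity and an integrable kernel with finite first moment. The counterpart of their moment condition here is $\sum_i\kappa_i/a_i^2<\infty$. Berbee \cite{Ber} showed, for chains with infinite connections, that a logarithmic divergence can be tolerated. Inequality (\ref{main}) is an analogue of the inequality of Aizenman and Newman \cite{A-N} for $1/|x-y|^2$ percolation. That this percolation model does percolate was proved by Newman and Schulman \cite{N-S} (see also \cite{D-G-T}) and, in the oriented case, by Marchetti, Sidoravicius and Vares \cite{M-S-V}. Our Lemma \ref{perc} extends the oriented result to irregular kernels, with a short induction on time in place of a multiscale analysis. Because of the reset the network is not monotone, and the comparison with percolation needs a separate counting argument.

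Section \ref{LTB} presents the model and contains all the statements and proofs. Uniqueness is treated in Subsection \ref{s1}, and the examples with several invariant measures in Subsection \ref{s2}.

\section{Long-time behaviour}\label{LTB}

Let $\N=\{1,2,\dots\}$. As in \cite{P}, the process $X_t=(X^i_t)_{i\in\N}$ has generator
\[
\mathcal Lf(x)=-\sum_ia_ig(x^i)\frac{\partial f}{\partial x^i}(x)+\sum_i\phi_i(x^i)\big[f(\Delta_i(x))-f(x)\big],
\]
where $(\Delta_i(x))^i=0$ and $(\Delta_i(x))^j=\max\{x^j+W_{ij},0\}$ for $j\neq i$. Each $\phi_i:\R_+\to\R_+$ is Lipschitz with a constant $\ell_i>0$, and each $a_i$ is positive. The function $g$ is locally Lipschitz, with
\[g(0)=0,\qquad g(y)-g(x)\geq y-x\quad\text{for }y\geq x\geq0 .\]
The last inequality is (W3) of \cite{P}, with its constant absorbed in $a_i$. We put
\[w_i=\sup_{j\neq i}|W_{ji}|,\qquad\kappa_i=\ell_iw_i,\qquad\Phi(x)=\sum_i\phi_i(x^i).\]
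The following hypothesis is in force throughout.
\begin{itemize}
\item \underline{Condition (S):} The intensities are summable:
\[\sum_i\phi_i(0)<\infty,\qquad\sum_i\ell_i<\infty,\qquad\sum_i\kappa_i\Big(1+\frac1{a_i}\Big)<\infty .\]
\end{itemize}
It implies Condition (L) of \cite{P}. The memory of the network is described by
\[
H(T)=\sum_i\kappa_i\frac{1-e^{-a_iT}}{a_i^2},\qquad\beta=\liminf_{T\to\infty}\frac{H(T)}{\log T}\in[0,\infty].
\]
For bounded weights, (L) and $\beta<\infty$ together imply (S).

The state space is the Polish space $E=\{x\in\R_+^\N:\|x\|<\infty\}$, where $\|x\|=\sum_i\ell_i|x^i|$, which is also used in \cite{P2}. Take independent Poisson measures $\pi^i$ of intensity $ds\,dz$ on $\R_+^2$, and let neuron $i$ fire at the atoms $(s,z)$ of $\pi^i$ with $z\leq\phi_i(X^i_{s-})$. Write $N(s,t]$ for the number of spikes of the whole network in $(s,t]$. Starting from $x\in E$, the total intensity after $n$ spikes is at most $\Phi(0)+\|x\|+n\sum_i\kappa_i$. By comparison with a linear birth process, the construction from spike to spike is global and $\E_xN(0,t]<\infty$. Since $g(y)\geq y$, we also have
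\begin{equation}\label{path}
X^i_t\leq e^{-a_it}x^i+w_i\int_{(0,t]}e^{-a_i(t-s)}N(ds).
\end{equation}
By an invariant measure we mean an invariant probability measure $\mu$ on $E$. Its firing rate is $\lambda(\mu)=\int\Phi\,d\mu$. Every invariant measure is a mixture of ergodic ones. If all $\phi_i(0)$ vanish, the silent state $\delta_0$ is invariant and ergodic.

\subsection{Uniqueness of the invariant measure}\label{s1}

Before the proofs, we show what the condition $\beta=0$ means for the networks of \cite{P}.

\begin{example}
Assume $\sum_i\phi_i(0)<\infty$.

\underline{Example 1:} The weights in Examples 1--4 of \cite{P} satisfy $w_i\leq i+2$, and (\ref{W1}) forces $a_i>i$. If $\sum_ii\ell_i<\infty$, any drift with $\inf_ia_i>0$ gives (S) and a bounded $H$. Hence $\beta=0$.

\underline{Example 2:} For any bounded weights, such as a multiple of (\ref{alt}), the condition $\sum_i\ell_i(1+a_i^{-2})<\infty$ gives (S) and $\beta=0$.
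\end{example}

We couple two copies $X,Y$ of the process by using the same Poisson measures. A \emph{mismatch} is an atom that produces a spike in exactly one of them.

\begin{lemma}\label{coupling}
Let $\tau$ be the time of the first mismatch for the pair started at $(x,y)\in E^2$. Then $|X^i_t-Y^i_t|\leq e^{-a_it}|x^i-y^i|$ for $t<\tau$, and
\[
\PP(\tau>T)\geq e^{-Z_T(x,y)},\qquad Z_T(x,y)=\sum_i\ell_i|x^i-y^i|\frac{1-e^{-a_iT}}{a_i}.
\]
Moreover, both $X$ and $(X,Y)$ have the Feller property.
\end{lemma}

\begin{proof}
The drift contracts $|X^i-Y^i|$ at rate at least $a_i$, and a common spike does not increase it. So before $\tau$ the intensity of mismatches, $\sum_i|\phi_i(X^i_t)-\phi_i(Y^i_t)|$, is at most $r(t)=\sum_i\ell_i|x^i-y^i|e^{-a_it}$. The absolutely continuous function $F(t)=\PP(\tau>t)$ thus satisfies $F'\geq-rF$, which gives the bound. It follows that $\|X_T-Y_T\|\leq\|x-y\|$ with probability at least $e^{-T\|x-y\|}$. Hence $X_T$ is continuous in probability as a function of the initial state, which gives both Feller properties.
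\end{proof}

Next we bound the firing rate. The use of the reset for such bounds is familiar from finite and mean-field networks (see \cite{F-L}, \cite{D-O}, \cite{R-T}).

\begin{lemma}\label{apriori}
For $x\in E$ let $\mu_t=t^{-1}\int_0^t\PP_x(X_s\in\cdot)\,ds$ and $\lambda_t(x)=t^{-1}\E_xN(0,t]$.

(i) The family $(\mu_t)_{t\geq1}$ is tight. If $\mu_{t_n}\to\mu$ with $t_n\to\infty$, then $\mu$ is invariant and $\lambda(\mu)=\lim_n\lambda_{t_n}(x)$.

(ii) Every invariant measure $\mu$ satisfies $\lambda(\mu)<\infty$ and $\int y^i\mu(dy)\leq w_i\lambda(\mu)/a_i$.
\end{lemma}

\begin{proof}
Write $\lambda_t=\lambda_t(x)=\int\Phi\,d\mu_t$. Integrating (\ref{path}) gives
\begin{equation}\label{first}
\int\ell_iy^i\,\mu_t(dy)\leq\ell_ix^i\min\Big\{1,\frac1{a_it}\Big\}+\frac{\kappa_i}{a_i}\lambda_t .
\end{equation}
The potential that neuron $i$ loses through resets up to time $t$ is at most $x^i+w_iN(0,t]$, and its mean is $\E_x\int_0^tX^i_s\phi_i(X^i_s)ds$. The function $\psi_i=(\phi_i-\phi_i(0))_+$ satisfies $\psi_i(u)^2\leq\ell_iu\phi_i(u)$. Therefore
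\begin{equation}\label{second}
\int\psi_i(y^i)^2\mu_t(dy)\leq\frac{\ell_ix^i}t+\kappa_i\lambda_t .
\end{equation}
Fix $m$ with $\sum_{i>m}\kappa_i/a_i\leq1/2$. Using (\ref{second}) for $i\leq m$ and (\ref{first}) for $i>m$, we get
\[
\lambda_t\leq\Phi(0)+\sqrt{\lambda_t}\sum_{i\leq m}\sqrt{\kappa_i}+\frac{\lambda_t}2+o(1),
\]
where the last term is bounded for $t\geq1$. So $\sup_{t\geq1}\lambda_t<\infty$, and $\limsup_t\lambda_t(x)\leq\lambda^*$ for a finite $\lambda^*$ that does not depend on $x$.

For $t\geq1$ the left side of (\ref{first}) is now bounded by a summable sequence $c_i$. Choose positive $r_i\to\infty$ with $\sum_ir_ic_i<\infty$. The function $\sum_ir_i\ell_iy^i$ has compact sublevel sets in $E$ and bounded $\mu_t$-integrals, which proves tightness. Limit points are invariant by the Feller property. By (\ref{second}) each $\phi_i$ is uniformly integrable, and $\int\phi_i\,d\mu_t\leq\phi_i(0)+c_i$. Hence $\lambda_{t_n}\to\lambda(\mu)$, and (i) follows.

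If $\mu$ is invariant, then $\int(\Phi\wedge K)d\mu\leq\int(\lambda_t(x)\wedge K)\mu(dx)$ for all $t,K>0$. Letting $t\to\infty$ and then $K\to\infty$ gives $\lambda(\mu)\leq\lambda^*$. Extend the stationary process, together with its spikes, to all $t\in\R$, and apply (\ref{path}) on $(-t,0]$. Since $e^{-a_it}X^i_{-t}\to0$ in probability,
\begin{equation}\label{past}
X^i_0\leq w_i\int_{(-\infty,0]}e^{a_is}N(ds)\qquad\text{a.s.}
\end{equation}
Taking expectations completes the proof of (ii).
\end{proof}

\begin{theorem}\label{uniq}
Assume (S). Any two distinct ergodic invariant measures $\mu,\nu$ satisfy $0<\lambda(\mu)+\lambda(\nu)<\infty$ and
\[\beta\,\big(\lambda(\mu)+\lambda(\nu)\big)\geq1 .\]
If $\beta=0$, there is exactly one invariant measure, and the averages $\mu_t$ converge weakly to it from every $x\in E$.
\end{theorem}

\begin{proof}
Start the coupled pair from $\mu\otimes\nu$. Its time averaged laws have marginals $\mu$ and $\nu$, so they are tight, and any limit point is invariant for the pair. We thus obtain a stationary coupling $(X_t,Y_t)_{t\in\R}$, with spike processes $N^X$ and $N^Y$. Put $\Lambda=\lambda(\mu)+\lambda(\nu)$, which is finite by Lemma \ref{apriori}.

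Let $A$ be the event that there is a mismatch in $(-1,0]$. If $\PP(A)=0$, there are no mismatches at all, so $|X^i_t-Y^i_t|\to0$ for each $i$ and $\mu=\nu$. Hence $\PP(A)>0$, and in particular $\Lambda>0$. Let $A_T$ be the event that $A$ occurs and there is no mismatch in $(0,T]$. The translates of $A_T$ by $0,1,\dots,\lfloor T\rfloor$ are disjoint. By stationarity, the Markov property and Lemma \ref{coupling},
\begin{equation}\label{gap}
\frac1T\geq\PP(A_T)\geq\E\big[\I_A\,e^{-Z_T(X_0,Y_0)}\big].
\end{equation}

To estimate the exponent, put $\bar N=N^X+N^Y$ and
\[Q(a)=a\int_{(-\infty,0]}e^{as}\bar N(ds)=\int_0^\infty a^2e^{-at}\bar N(-t,0]\,dt .\]
Applying (\ref{past}) to both copies gives
\[Z_T(X_0,Y_0)\leq U_T:=\sum_i\kappa_i\frac{1-e^{-a_iT}}{a_i^2}\,Q(a_i).\]
The martingale $N^X(0,t]-\int_0^t\Phi(X_s)ds$ has variance $\lambda(\mu)t$, and similarly for $Y$. So the ergodic theorem, applied to each copy, gives $\bar N(-t,0]/t\to\Lambda$ in $L^1$. Consequently $\E|Q(a)-\Lambda|\to0$ as $a\to0$, while $\E|Q(a)-\Lambda|\leq2\Lambda$ for all $a$. For each $a_0>0$ the sum of $\kappa_i/a_i^2$ over $\{i:a_i\geq a_0\}$ is finite. Thus for every $\delta>0$ there is a constant $C_\delta$ with
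\[\E|U_T-\Lambda H(T)|\leq\delta H(T)+C_\delta\qquad\text{for all }T.\]
By Markov's inequality, for every $\delta>0$ there is then a constant $C$ such that, for all $T$, we have $U_T\leq(\Lambda+\delta)H(T)+C$ outside an event of probability at most $\PP(A)/2$. Now (\ref{gap}) yields
\[\frac1T\geq\frac{\PP(A)}2\,e^{-C-(\Lambda+\delta)H(T)} .\]
Taking logarithms gives $(\Lambda+\delta)\beta\geq1$, and we let $\delta\to0$.

If $\beta=0$, there is at most one ergodic invariant measure, and so at most one invariant measure. Existence and convergence follow from Lemma \ref{apriori}(i).
\end{proof}

\subsection{Self-sustained activity}\label{s2}

We now construct networks that have an active invariant measure besides $\delta_0$. Fast neurons keep a burst of activity going for a long time, and slow neurons, charged by earlier bursts, restart it when it stops. We first analyse this mechanism in discrete time. Below, $\zeta_n=1$ will mean that the $n$-th time slot contains a spike, and $\xi_n=1$ that it contains at least a prescribed number of spikes. For $\xi=\zeta$ and $J(d)\sim c/d^2$, $c>1$, the lemma is a form of the oriented percolation theorem of \cite{M-S-V}.

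\begin{lemma}\label{perc}
Let $J:\N\to\R_+$ be non-increasing, with $J(d)\leq K/d^2$ for some $K$ and
\[\liminf_{n\to\infty}\frac1{\log n}\sum_{d\leq n}dJ(d)>1 .\]
There is $\eta>0$, depending only on $J$, with the following property. Let $(\xi_n)_{n\geq1}$ and $(\zeta_n)_{n\geq0}$ be $\{0,1\}$-valued and adapted to a filtration $(\G_n)$, with $\xi_n\leq\zeta_n$ and $\zeta_0=1$. Assume that for all $n\geq0$
\begin{align}
\PP(\xi_{n+1}=0\mid\G_n)&\leq\eta\quad\text{on }\{\zeta_n=1\},\label{Ha}\\
\PP(\zeta_{n+1}=0\mid\G_n)&\leq\exp\Big(-\sum_{d=1}^nJ(d)\xi_{n+1-d}\Big).\label{Hb}
\end{align}
Then, with probability at least $1/2$, $\xi_1+\dots+\xi_n\geq n/2$ for all $n$.
\end{lemma}

\begin{proof}
Choose an integer $M\geq4$ and numbers $z\in(0,1)$, $p>1$, $C_0\geq0$ such that, with $\varepsilon=1/M$,
\begin{equation}\label{choice}
z(1-2\varepsilon)\sum_{d\leq u}dJ(d)\geq p\log u-C_0\qquad\text{for all }u\in\N .
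\end{equation}
Put
\[A=\frac{e^{2K}}{1-z},\qquad R=M^{2K},\qquad q=\frac1{2AR},\qquad C=2ARe^{C_0}.\]
Since $p>1$, we can choose $\eta\in(0,1)$ with
\begin{equation}\label{eta}
\sum_{u\geq1}\min\{\eta,Cu^{-p}\}\leq\varepsilon q .
\end{equation}
Let $V(s,t)=\sum_{s<n\leq t}(1-\xi_n)$. We show by induction on $n_0$ that every system as in the statement satisfies
\begin{equation}\label{ind}
\PP\big(V(0,n)>\varepsilon n\text{ for some }n\leq n_0\big)\leq q .
\end{equation}
As $q\leq1/2$, this proves the lemma. The case $n_0=0$ is trivial, so assume (\ref{ind}) with $n_0-1$ in place of $n_0$. The hypotheses are preserved if we shift time by $s$ and condition on an event of $\G_s$ contained in $\{\zeta_s=1\}$, because the older terms in (\ref{Hb}) can be dropped. The induction hypothesis therefore also holds conditionally, starting from any stopping time at which $\zeta=1$.

\emph{Step 1: record times.} Let $\sigma_0=0$ and
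\[\sigma_{k+1}=\inf\{n>\sigma_k:V(\sigma_k,n)\leq2\varepsilon(n-\sigma_k)\}.\]
On $\{\sigma_k<\infty\}$ put $\tau_k=\sigma_{k+1}-\sigma_k$. The $\sigma_k$ are the weak record times of $2\varepsilon n-V(0,n)$. So if $\sigma_k=t<\infty$, then
\begin{equation}\label{dense}
\xi_t+\xi_{t-1}+\dots+\xi_{t-m+1}\geq(1-2\varepsilon)m\qquad\text{for }1\leq m\leq t .
\end{equation}
In particular $\xi_t=1$ if $k\geq1$, and $\zeta_t=1$ in all cases. If $\xi_{t+1}=1$, then $\tau_k=1$. By (\ref{Ha}),
\begin{equation}\label{tail1}
\PP(\tau_k>1\mid\G_{\sigma_k})\leq\eta\qquad\text{on }\{\sigma_k<\infty\}.
\end{equation}

\emph{Step 2: the wait for the next record.} We claim that, on $\{\sigma_k<\infty\}$,
\begin{equation}\label{tail2}
\PP(\tau_k>u\mid\G_{\sigma_k})\leq Cu^{-p}\qquad\text{for }1\leq u\leq k\leq n_0-1 .
\end{equation}
In this step we condition on $\G_t$ and work on $\{\sigma_k=t\}$. Note that $t\geq u$. Since $J$ is non-increasing, (\ref{dense}) and summation by parts give, for $v\geq1$,
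\[\sum_{r=0}^{t-1}J(v+r)\xi_{t-r}\geq(1-2\varepsilon)\sum_{r=0}^{t-1}J(v+r)\geq I(v):=(1-2\varepsilon)\sum_{v\leq d\leq u}J(d).\]
Thus (\ref{Hb}) implies
\begin{equation}\label{ignite}
\PP(\zeta_{t+v}=0\mid\G_{t+v-1})\leq e^{-I(v)} .
\end{equation}
Let $G(v)=I(1)+\dots+I(v)$, so that $G(0)=0$ and $G(v)=G(u)$ for $u\leq v\leq\infty$. By (\ref{choice}) and the bound $I(v)\leq2K/v$,
\begin{equation}\label{G}
zG(u)\geq p\log u-C_0,\qquad G(Ms)-G(s)\leq\log R\quad\text{for }s\geq1 .
\end{equation}

We follow the successive attempts to restart the activity. The $m$-th attempt starts at $s_m$ and fails at $f_m$, where $f_0=0$ and
\begin{align*}
s_m&=\inf\{v>f_{m-1}:\zeta_{t+v}=1\},\\
f_m&=\inf\{v>s_m:V(t+s_m,t+v)>\varepsilon(v-s_m)\}.
\end{align*}
Let $F_m$ be the event that $f_j\leq Ms_j\leq u$ for all $1\leq j\leq m$, with $F_0$ the sure event. Suppose that $v=Ms_j\leq u$ and $f_j>v$ for some $j$. Then
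\[V(t,t+v)\leq s_j+\varepsilon(v-s_j)\leq2\varepsilon v,\]
and so $\tau_k\leq u$. Hence, if $\tau_k>u$ and $m$ is the largest index for which $F_m$ occurs, we must have $Ms_{m+1}>u$. By (\ref{G}),
\begin{equation}\label{incl}
\{\tau_k>u\}\subset\bigcup_{m\geq0}\Big(F_m\cap\{G(s_{m+1})\geq G(u)-\log R\}\Big).
\end{equation}

On $F_m$, (\ref{ignite}) gives $\PP(s_{m+1}>v\mid\G_{t+f_m})\leq e^{-(G(v)-G(f_m))}$ for $v\geq f_m$. The increments of $G$ are at most $2K$. So $G(s_{m+1})-G(f_m)$ is conditionally dominated by $2K$ plus a standard exponential variable, and
\[\E\big[e^{z(G(s_{m+1})-G(f_m))}\mid\G_{t+f_m}\big]\leq A\qquad\text{on }F_m .\]
On $F_{m-1}\cap\{Ms_m\leq u\}$, the induction hypothesis gives $\PP(f_m\leq Ms_m\mid\G_{t+s_m})\leq q$, since $u\leq n_0-1$. On $F_m$ we have $G(f_m)-G(s_m)\leq\log R$. These three facts show that $e_m=\E[\I_{F_m}e^{zG(s_{m+1})}]$ satisfies $e_0\leq A$ and $e_m\leq AqR\,e_{m-1}=e_{m-1}/2$. By (\ref{incl}), Markov's inequality and (\ref{G}), the conditional probability of $\{\tau_k>u\}$ is at most $2ARe^{-zG(u)}\leq Cu^{-p}$. This proves (\ref{tail2}).

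\emph{Step 3: closing the induction.} For $0\leq k\leq n_0-1$ let $\hat\tau_k=\min\{\tau_k-1,k\vee1\}$ if $\sigma_k<\infty$, and $\hat\tau_k=0$ otherwise. By (\ref{tail1}) and (\ref{tail2}),
\[\PP(\hat\tau_k\geq u\mid\G_{\sigma_k})\leq\min\{\eta,Cu^{-p}\}\qquad\text{for all }u\in\N .\]
The variables $\hat\tau_0,\dots,\hat\tau_{k-1}$ are $\G_{\sigma_k}$-measurable. So the sequence $(\hat\tau_k)$ is stochastically dominated by a non-negative i.i.d.\ sequence, whose mean is at most $\varepsilon q$ by (\ref{eta}). The maximal ergodic inequality gives
\begin{equation}\label{max}
\PP\big(\hat\tau_0+\dots+\hat\tau_k>\varepsilon(k+1)\text{ for some }k\leq n_0-1\big)\leq q .
\end{equation}
Suppose now that $V(0,n)>\varepsilon n$ for some $n\leq n_0$. Take $k$ with $\sigma_k<n\leq\sigma_{k+1}$, so that $k+1\leq n$. The interval $(\sigma_j,\sigma_{j+1}]$ contains at most $\tau_j-1$ zeros of $\xi$. Therefore $\sum_{j\leq k}(\tau_j-1)>\varepsilon(k+1)$. Either $\hat\tau_j=\tau_j-1$ for all $j\leq k$, or $\hat\tau_j=j\vee1>\varepsilon(j+1)$ for some $j\leq k$. In both cases the event in (\ref{max}) occurs, and (\ref{ind}) follows.
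\end{proof}

The obstacle to (\ref{Hb}) in the network is that a slow neuron forgets the past when it fires. However, the $r$-th most recent spike can have been forgotten by at most $r$ neurons. The next lemma is based on this observation.

Given $L>0$ and $B\in\N$, let $\G_n$ be the history of the process up to time $nL$, put $\zeta_0=1$, and for $n\geq1$ put
\begin{equation}\label{slots}
\zeta_n=\I_{\{N((n-1)L,nL]\geq1\}},\qquad\xi_n=\I_{\{N((n-1)L,nL]\geq B\}} .
\end{equation}

\begin{lemma}\label{reset}
Assume (S), $g(x)=x$ and $W_{ij}=\theta>0$ for all $i\neq j$. Suppose that $\phi_i(x)\geq c_ix$ and $a_i\leq b_i$, where $0\leq c_i\leq Db_i^3$. Define
\[h(t)=\sum_ic_ie^{-b_it},\qquad J_0(d)=BL\inf_{S\subset\N,\ |S|\leq Bd}\ \sum_{i\notin S}c_ie^{-b_iL(d+1)} .\]
Then $J_0$ is non-increasing, the variables (\ref{slots}) satisfy (\ref{Hb}) with $J=\theta J_0$, and
\begin{equation}\label{J0}
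BL\,h(L(d+1))-\frac{2DB^2}{L^2(d+1)^2}\leq J_0(d)\leq BL\,h(L(d+1)).
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity and the upper bound are immediate. Since $y^3e^{-y}\leq2$ for $y\geq0$, each term $c_ie^{-b_it}$ is at most $2D/t^3$. Removing at most $Bd$ terms gives the lower bound.

List the spikes in $(0,nL]$ backwards, with times $t_1>t_2>\cdots$ and neurons $i_1,i_2,\dots$. Let $t\in(nL,(n+1)L]$. As long as no new spike has occurred,
\[\Phi(X_t)\geq\sum_ic_iX^i_t\geq\theta\sum_r\ \sum_{i\notin\{i_1,\dots,i_r\}}c_ie^{-b_i(t-t_r)} .\]
Let $d_1<d_2<\cdots$ be the values of $d\in\{1,\dots,n\}$ with $\xi_{n+1-d}=1$. The interval $((n-d_m)L,nL]$ contains at least $Bm$ spikes. So for $B(m-1)<r\leq Bm$ we have $t-t_r\leq L(d_m+1)$, and also $r\leq Bd_m$. For each of these $B$ values of $r$, the inner sum is at least $J_0(d_m)/(BL)$. Thus $\Phi(X_t)\geq\theta L^{-1}\sum_mJ_0(d_m)$. Integrating over the slot, which has length $L$, gives (\ref{Hb}).
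\end{proof}

For the converse to Theorem \ref{uniq} we use the following regularity assumption.
\begin{itemize}
\item \underline{Condition (R):} No single neuron, and no single time scale, carries too much of the memory:
\[\sup_i\frac{\ell_i}{a_i^3}<\infty\qquad\text{and}\qquad\sup_{t>0}\ t^2\sum_i\ell_ie^{-a_it}<\infty .\]
\end{itemize}

\begin{theorem}\label{nonuniq}
Let $g(x)=x$, $\phi_i(x)=\ell_ix$ and $W_{ij}=\theta>0$ for all $i\neq j$. Assume (S) and (R), and write $\beta=\theta\beta_1$, where $\beta_1$ does not depend on $\theta$.

(i) If $\beta_1=0$, then $\delta_0$ is the only invariant measure, for every $\theta$.

(ii) If $\beta_1>0$, then for all sufficiently large $\theta$ there is also an ergodic invariant measure $\mu$ with $0<\lambda(\mu)<\infty$. This conclusion persists if the $a_i$ are replaced by smaller positive numbers for which (S) holds.
\end{theorem}

\begin{proof}
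Part (i) follows from Theorem \ref{uniq}. For (ii), let $b_i$ be the original drift coefficients and $a_i\leq b_i$ the ones in use. Apply Lemma \ref{reset} with $c_i=\ell_i$, $D=\sup_i\ell_i/b_i^3$, $B=1$ and a fixed $L>2D/\beta_1$. By (R), $h(t)=O(t^{-2})$, and so
\[\sum_i\ell_i\frac{1-e^{-b_iT}}{b_i^2}=\int_0^\infty(t\wedge T)h(t)\,dt=\int_0^Tth(t)\,dt+O(1).\]
Since $h$ decreases, $\int_{L(d+1)}^{L(d+2)}th(t)\,dt\leq L^2(d+2)h(L(d+1))$. Summing over $d$, we find
\[\sum_{d\leq n}dL\,h(L(d+1))\geq\frac1L\int_0^{Ln}th(t)\,dt-O(1).\]
From (\ref{J0}) we conclude that $J_0(d)=O(d^{-2})$ and
\[\liminf_{n\to\infty}\frac1{\log n}\sum_{d\leq n}dJ_0(d)\geq\frac{\beta_1}L-\frac{2D}{L^2}>0 .\]
Fix $\theta_1$ so large that $J=\theta_1J_0$ satisfies the assumptions of Lemma \ref{perc}, and let $\eta$ be given by that lemma. Then (\ref{Hb}) holds with this $J$ for all $\theta\geq\theta_1$.

Start from $x=(\theta,\theta,0,0,\dots)$. If $n\geq1$ and $\zeta_n=1$, the last spike before $nL$ is at most $L$ old, and at least one of the neurons $1,2$ received it and has not fired since. For $n=0$ the initial condition plays the same role. Hence, on $\{\zeta_n=1\}$,
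\[\PP(\xi_{n+1}=0\mid\G_n)\leq\exp\Big(-\theta L\min_{i=1,2}\ell_ie^{-2b_iL}\Big),\]
which is at most $\eta$ for large $\theta$. Lemma \ref{perc} now gives $\E_xN(0,nL]\geq n/4$ for all $n$. By Lemma \ref{apriori} there is an invariant measure with firing rate at least $1/(4L)$. Some ergodic component of it has a positive firing rate, which is finite by the same lemma.
\end{proof}

We will use two estimates for power laws. For $\gamma>0$, comparison with integrals gives, as $t,T\to\infty$,
\begin{equation}\label{asym}
\sum_ii^{-1-2\gamma}e^{-ti^{-\gamma}}\sim\frac1{\gamma t^2},\qquad\sum_i\frac{1-e^{-Ti^{-\gamma}}}i\sim\frac{\log T}\gamma .
\end{equation}
Removing finitely many terms does not change these asymptotics. Restricting to even or to odd $i$ divides them by two.

\begin{theorem}\label{const}
For every $\varepsilon>0$ there is a network satisfying (S), with $g(x)=x$, all weights equal to $1$ and concave non-decreasing intensities vanishing at $0$, that has an ergodic invariant measure $\mu\neq\delta_0$ with
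\[\beta\,\big(\lambda(\mu)+\lambda(\delta_0)\big)\leq1+\varepsilon .\]
\end{theorem}

\begin{proof}
Fix $b\in(1,1+\varepsilon)$ and $\rho\in(0,1)$ with $\rho^2b>1$. Take $m\in\N$ so large that $D=b/\sqrt m$ satisfies
\[\rho^2b-2D>1,\qquad b\leq(1+\varepsilon)(1-2D).\]
Let $B$ be a large integer, to be chosen below, and let $L=B/\rho$. Define
\begin{align*}
a_i&=1,&\phi_i(x)&=\min\{e^{2L}x,1\}&&\text{for }i=1,2,\\
a_i&=(i+m)^{-1/2},&\phi_i(x)&=\tfrac b2(i+m)^{-2}x&&\text{for }i\geq3 .
\end{align*}
We call neurons $1,2$ fast and the others slow. For the slow neurons, $\ell_i\leq Da_i^3$ and $\sum_{i\geq3}\ell_i/a_i\leq D$. Thus (S) holds, and $\beta=b$ by (\ref{asym}).

Apply Lemma \ref{reset} with $b_i=a_i$, $c_1=c_2=0$ and $c_i=\ell_i$ for $i\geq3$. The function $h$ does not depend on $B$, and $h(t)\sim b/t^2$. For large $B$ we therefore have $h(t)\geq\rho b/t^2$ for all $t\geq L$, and (\ref{J0}) gives
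\[J_0(d)\geq J(d):=\frac{\rho^2b-2D}{(d+1)^2}.\]
So (\ref{Hb}) holds with this $J$, which satisfies the assumptions of Lemma \ref{perc}. Neither $J$ nor the corresponding $\eta$ depends on $B$.

Start from $(1,1,0,0,\dots)$. On $\{\zeta_n=1\}$, at each time of the next slot at least one fast neuron has potential at least $e^{-2L}$, coming from the most recent spike or from the initial condition. The total intensity is then at least $1$ throughout that slot. So the conditional probability of $\xi_{n+1}=0$ is at most the probability that a Poisson variable of mean $L$ is less than $\rho L$. For large $B$ this is at most $\eta$. As before, Lemmas \ref{perc} and \ref{apriori} give an ergodic invariant measure $\mu$ with $0<\lambda(\mu)<\infty$.

It remains to bound $\lambda(\mu)$. By Lemma \ref{apriori}(ii), the total rate $\lambda'$ of the slow neurons is at most $D\lambda(\mu)$. For the fast neurons,
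\[\phi_1(x^1)+\phi_2(x^2)\leq1+\big(\phi_1(x^1)+\phi_2(x^2)\big)\I_{\{x^1>0,\,x^2>0\}} .\]
The $\mu$-mean of the last term is the rate of those fast spikes that occur while both fast potentials are positive. After a fast spike, one of these potentials stays at zero until the next spike. So each spike of this kind directly follows a slow spike, and their rate is at most $\lambda'$. Altogether $\lambda(\mu)\leq1+2\lambda'\leq1+2D\lambda(\mu)$. Since $\lambda(\delta_0)=0$, the claim follows from $\beta\lambda(\mu)\leq b/(1-2D)\leq1+\varepsilon$.
\end{proof}

We return to the alternating weights (\ref{alt}).

\begin{cor}\label{power}
Let $W=\theta W^{\rm alt}$ with $\theta>0$, $g(x)=x$, $\phi_i(x)=i^{-\alpha}x$ and $a_i=i^{-\gamma}$, where $0\leq\gamma<\alpha-1$.

(i) If $\gamma<(\alpha-1)/2$, then $\delta_0$ is the only invariant measure, for every $\theta$.

(ii) If $\gamma\geq(\alpha-1)/2$ and $\alpha\leq3$, then $\delta_0$ is the only invariant measure for small $\theta$, and there are at least three ergodic invariant measures for all large $\theta$.

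(iii) If $\gamma=(\alpha-1)/2$, every ergodic invariant measure $\mu\neq\delta_0$ has $\lambda(\mu)\geq\gamma/(2\theta)$.
\end{cor}

\begin{proof}
Here $\kappa_i=2\theta i^{-\alpha}$, and (S) holds. In case (i) the function $H$ is bounded, and in case (iii) we have $\beta=2\theta/\gamma$ by (\ref{asym}). Both claims follow from Theorem \ref{uniq}.

For (ii), Lemma \ref{apriori}(ii) gives $\lambda(\mu)\leq\lambda(\mu)\sum_i\kappa_i/a_i$ for every invariant $\mu$. For small $\theta$ this forces $\lambda(\mu)=0$, and so $\mu=\delta_0$. Next, if all odd neurons start at zero, they never fire and receive only negative weights, so they stay at zero. The even neurons then form a network with all weights equal to $\theta$. With the drift coefficients $b_i=i^{-(\alpha-1)/2}$ this network satisfies (S). It satisfies (R) by (\ref{asym}) and because $\ell_i/b_i^3=i^{(\alpha-3)/2}\leq1$, and it has $\beta_1=1/(\alpha-1)>0$. Since $a_i\leq b_i$, Theorem \ref{nonuniq}(ii) gives, for large $\theta$, an active ergodic invariant measure under which only even neurons fire. The same argument applies to the odd neurons, and $\delta_0$ is the third measure.
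\end{proof}

\begin{example}
We end with two illustrations of the critical case.

\underline{Example 3:} The networks of Corollary \ref{power} satisfy Conditions (L), (D) and (W2)--(W4) of \cite{P}. These conditions, which include the dominance of inhibition, therefore do not give uniqueness by themselves, even when every $a_i$ is positive. Take $\gamma=(\alpha-1)/2$ with $1<\alpha\leq3$, and let $\theta_c\in(0,\infty)$ be the infimum of the couplings with more than one invariant measure. The supremum of the stationary firing rates is zero for $\theta<\theta_c$, and it is at least $\gamma/(2\theta)$ whenever it is positive. It is thus discontinuous at $\theta_c$.

\underline{Example 4:} In Theorem \ref{nonuniq} take $a_i=1/i$ and $\ell_i=u_i/i^3$, where $(u_i)$ is any bounded positive sequence. Then (S) and (R) hold, and $H(T)=\theta\sum_{i\leq T}u_i/i+O(1)$. So an active invariant measure exists for some $\theta$ if and only if
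\[\liminf_{n\to\infty}\frac1{\log n}\sum_{i\leq n}\frac{u_i}i>0 .\]
A constant sequence $(u_i)$ gives a phase transition, while a sequence that tends to zero, however slowly, gives none.
\end{example}

\end{document}
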